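# Lipschitz Robustness of Asynchronous Circuits with Generic Delays Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circuit is $K$-robust if a change in its input causes at most $K$ times as much change in its output. Henzinger, Otop and Samanta proved that $K$-robustness for the timed Manhattan distance is decidable for asynchronous sequential circuits with given integer delays. We show that decidability is lost when the delays are generic or only approximately known. We consider quiescent circuits, which stay at rest until they receive an input, and we measure mismatch by the number of differing bits. Robustness may be required for fixed rationally independent delays, for almost all delays, for all delays within a tolerance, or for all integer delays. In each case $K$-robustness is coNP-complete for $0<K<1$ and $\Pi^0_1$-complete for $K\ge1$, and the existence of some $K$ is $\Sigma^0_2$-complete. No algorithm separates $1$-robust circuits from circuits that are robust for no $K$. In contrast, reachability for quiescent circuits with rationally independent delays is NP-complete.

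## 1 Introduction

A brief fault at the input of a circuit should not corrupt its output for long. Henzinger, Otop and Samanta [8] express this requirement as Lipschitz continuity and study it for asynchronous sequential circuits (ASCs), which consist of Boolean gates, delay elements and feedback. For the timed Manhattan distance they decide $K$-robustness by turning the circuit into a finite transducer. Their procedure needs polynomial space when the delays are written in unary.

That procedure takes the delays to be known natural numbers. The delays of a manufactured circuit are known only approximately, and robustness can depend on their exact values.

**Example 1.** Consider a circuit with input $u$, three delay elements and output
$$o(t)=\big(u(t-d_1)\oplus u(t-d_2)\big)\vee o(t-d_3).$$
If $d_1=d_2$, the output is always $0$, so the circuit is $K$-robust for every $K$. If $d_1\neq d_2$, a short input pulse enters the feedback loop and circulates forever. The circuit is then robust for no $K$.

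One would therefore like to verify robustness for all delays within a tolerance, or at least for typical delays. We prove that neither is possible. Our results concern quiescent circuits, whose signals stay $0$ as long as the input is $0$, and the timed Manhattan distance that counts differing bits. They hold for fixed rationally independent delays, and also when robustness is required for almost all delays, for all delays within a tolerance, or for all integer delays.

1. $K$-robustness is coNP-complete for every fixed $0<K<1$, and $\Pi^0_1$-complete for every fixed $K\ge 1$.
2. No algorithm separates $1$-robust circuits from circuits that are robust for no $K$.
3. Robustness for some $K$ is $\Sigma^0_2$-complete. The best constant, when finite, has no computable bound in terms of the circuit.

The usual route to such lower bounds, also taken in [8], starts from reachability: once a target is reached, a fault is allowed to circulate. That route is closed here. With rationally independent delays, no two delay elements can be used as a bus, since their delays differ. We show that every combination of individually producible bits can then be produced at once, so reachability is in NP. The circuit's input can thus fool any check that is made at a single instant.

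Our construction makes two checks compete for locks. Each can be fooled alone, but both succeed only if the input describes a valid tiling. The circuit passes a fault from one check to the next only when both succeed. Its best Lipschitz constant then measures the size of the largest tiling.

Sections 2 and 3 give the definitions and state the problem. Section 4 replaces real delays by a discrete model and settles reachability. Section 5 contains the construction and the main theorems. The proofs omitted from these sections are in the appendices.

**Related work.** The model and the notion of robustness come from [8]. Robustness is undecidable for discrete transducers whose output may drift arbitrarily far from their input [7], but circuits have no such drift. Doyen et al. [2] treat robustness of clocked circuits. Irrational constants make reachability undecidable for timed automata [10], whereas it stays decidable in our setting. For Boolean delay equations, Ghil and Mullhaupt [5] proved continuous dependence on the delays and found aperiodic solutions for rationally unrelated delays. We know of no earlier undecidability result for robustness of ASCs.

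Section 4 adapts known ideas. The discrete model is a version of the dependence graphs of Függer, Nowak and Schmid [4]. That independent delays are the worst case parallels the Hale–Silkowski theorem on linear difference equations [6]. The reachability algorithm resembles ternary simulation [1, 3].

## 2 Preliminaries

### 2.1 Asynchronous sequential circuits

**Circuits.** An ASC $C$ has finitely many input and output bits, a finite set $\Delta$ of delay elements, and two Boolean circuits $F$ and $G$. Each delay element carries one bit, and we call it a *wire*. A *delay vector* is an element $d\in\mathbb R_{>0}^{\Delta}$. It is *independent* if its entries are linearly independent over $\mathbb Q$. Almost every delay vector is independent.

**Semantics.** An *input* is a right-continuous function $u$ from an interval $[0,T)$ to input letters (bit vectors), with finitely many discontinuities. The output $o$ is determined by
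$$z(t)=F(u(t),y(t)),\qquad o(t)=G(u(t),y(t)),\qquad y_a(t)=z_a(t-d_a)\quad(a\in\Delta),$$
where $z(t)=0$ for $t<0$. This is the model of [8] with real delays allowed. A wire $a$ *arrives* when $y_a=1$ and is *emitted* when $z_a=1$.

**Quiescence.** The circuit is *quiescent* if $F(0,0)=0$ and $G(0,0)=0$. All circuits in this paper are quiescent. We extend their inputs by $0$ to negative times, so the equations hold for all $t<T$.

### 2.2 Tiling systems

A *tiling system* $S=(A,H,V)$ consists of a finite alphabet $A$ and relations $H,V\subseteq(A\cup\{\#\})^2$. A *picture* is an array $P:\{0,\dots,m\}\times\{0,\dots,n\}\to A$ such that, with $P=\#$ outside the array,

- $(P(i,j),P(i+1,j))\in H$ for $-1\le i\le m$ and $0\le j\le n$, and
- $(P(i,j),P(i,j+1))\in V$ for $0\le i\le m$ and $-1\le j\le n$.

Its *width* is $m+1$. Let $\mathrm{wd}(S)\in\mathbb N\cup\{\infty\}$ be the supremum of the widths of all pictures, and $0$ if there is none.

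**Fact 2.** *(i) From a Turing machine one can compute $S$ such that $\mathrm{wd}(S)=\infty$ if the machine halts on the empty tape, and $\mathrm{wd}(S)=0$ otherwise. (ii) Deciding whether $\mathrm{wd}(S)<\infty$ is $\Sigma^0_2$-hard.*

Both parts are standard. From a linear bounded automaton one can compute a tiling system whose widths are the lengths of the nonempty accepted words, with rows recording successive configurations (see [9]). Apply this to the automaton that recognizes the accepting computations of a deterministic machine $M$. Then $\mathrm{wd}(S)=0$ iff $L(M)$ is empty, and $\mathrm{wd}(S)<\infty$ iff $L(M)$ is finite. For (i), let $M$ ignore its input and simulate the given machine. For (ii), finiteness of $L(M)$ is $\Sigma^0_2$-complete [11].

## 3 Problem Statement

Let $|x-x'|$ be the number of bits in which two letters differ. We use the timed Manhattan distance with this mismatch penalty:
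$$\|u-u'\|=\int_0^T|u(t)-u'(t)|\,dt .$$

**Definition 3 (Robustness).** A circuit $C$ is *$K$-robust under $d$* if any two inputs $u,u'$ on a common interval have outputs $o,o'$ with $\|o-o'\|\le K\|u-u'\|$. We write $\mathrm{Lip}(C,d)$ for the least such $K$, and $\infty$ if there is none.

We consider four versions of the robustness problem. Given $C$, they ask whether $C$ is $K$-robust

- **(D1)** under the delays $\delta_1,\dots,\delta_{|\Delta|}$, where $\delta_1,\delta_2,\dots$ is a fixed sequence of positive reals that are linearly independent over $\mathbb Q$, such as the square roots of the primes;
- **(D2)** under almost every delay vector;
- **(D3)** under every vector in $[1-\varepsilon,1+\varepsilon]^\Delta$, for a fixed tolerance $0<\varepsilon<1$;
- **(D4)** under every vector of positive integers.

*Robustness for some $K$* means that one constant $K$ serves for all the vectors concerned.

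## 4 A Discrete Model of Circuits with Generic Delays

**Schedules and runs.** We identify each wire with the corresponding unit vector of $\mathbb Z^\Delta$. Elements of $\mathbb Z^\Delta$ are *points*. They are ordered coordinatewise, and the *level* of a point is the sum of its coordinates. Informally, the point $p$ stands for the time $p\cdot d$.

A *schedule* $\alpha$ assigns an input letter to each point, and assigns $0$ to all but finitely many. Its *run* is the unique solution of
$$z(p)=F(\alpha(p),y(p)),\qquad o(p)=G(\alpha(p),y(p)),\qquad y_a(p)=z_a(p-a)$$
that vanishes at all sufficiently low levels. The run at $p$ depends only on the letters at points $q\le p$.

**Definition 4 (Sensitivity).** The *sensitivity* $\mathrm{sens}(C)\in\mathbb N\cup\{\infty\}$ is the supremum of $\sum_p|o(p)-o'(p)|$ over pairs of schedules that differ in one bit at one point.

**Proposition 5.** *We have $\mathrm{Lip}(C,d)\le\mathrm{sens}(C)$ for every $d$, with equality if $d$ is independent. In each of (D1)–(D4), $C$ is $K$-robust iff $\mathrm{sens}(C)\le K$.*

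So the four problems coincide, and from now on we work with schedules.

**Reachability.** Let $\Pi$ be the least set of wires with the following property: if $y$ is supported in $\Pi$, then so is $F(x,y)$, for every letter $x$.

**Proposition 6.** *A vector $y$ arrives at some point of some run iff it is supported in $\Pi$. Deciding whether a quiescent ASC with independent delays can produce a nonzero output is NP-complete.*

## 5 Robustness Analysis of Circuits with Generic Delays

Fix a tiling system $S$. We first build a *base circuit* $B_S$, which checks tilings and has sensitivity at most $1$. A single change then gives a circuit $C_S$ that relays faults between successful checks.

### 5.1 Tiles and rules

**Tiles.** A *type* is a triple of bits (parity, first, last) in which first implies parity $0$. A *tile* consists of a symbol $s\in A$, a column type, a row type, a *phase* in $\{0,1\}$, and two *counter bits* $b^-,b^+$. We require:

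- in the first column, $(\#,s)\in H$ and $b^+=1$;
- in the last column, $(s,\#)\in H$ and $b^-=0$;
- in the first row, $(\#,s)\in V$, and in the last row, $(s,\#)\in V$.

We use three relations between tiles $\sigma,\sigma'$ with symbols $s,s'$.

- $\sigma'$ *follows $\sigma$ horizontally* if $(s,s')\in H$, the row types and phases agree, and $b^+(\sigma')=b^-(\sigma)$.
- $\sigma'$ *follows $\sigma$ vertically* if $(s,s')\in V$ and the column types and phases agree.
- For $\kappa\in\{0,1\}$, the unordered pair $\{\sigma,\sigma'\}$ is a pair of *$\kappa$-partners* if $\sigma$ has phase $\kappa$, $\sigma'$ has phase $1-\kappa$, their symbols and types agree, and $b^-(\sigma')=b^+(\sigma)$.

**Grid wires.** There are four *grid wires* $h_0,h_1,v_0,v_1$. Let a tile have column parity $r$ and row parity $r'$.

- It *requests* $h_r$ unless it is in the last column. It also requests $v_{r'}$ if it is in the first column and not in the last row.
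- It *delivers* $h_{1-r}$ if it is not in the first column. It delivers $v_{1-r'}$ if it is in the first column and not in the first row.

A tile in the first column and first row delivers nothing and is called a *root*.

**Rules.** A *rule* has a set of wires as its *body* and delivers at most one wire. Every tile is a rule, whose body initially consists of the wires it requests. For each grid wire there is also a rule called its *stub*, which delivers that wire and whose body is initially empty. We add two more kinds of wires.

*Tests.* Take tiles $\sigma,\sigma'$ of column parities $r,1-r$ such that $\sigma'$ does not follow $\sigma$ horizontally. Create a wire $e$, add it to the bodies of $\sigma$ and $\sigma'$, and put $a(e)=h_r$. Create a rule $\mathrm{test}_e$ that has body $\{a(e)\}$ and delivers $e$. Do the same with row parities, vertical following and $a(e)=v_r$.

*Locks.* For each $\kappa\in\{0,1\}$, take each unordered pair of rules, possibly equal, that are tiles or stubs and are not $\kappa$-partners. Create a wire, called a *$\kappa$-lock*, and add it to the bodies of these rules.

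### 5.2 The base circuit

The circuit $B_S$ has the wires above, four further wires $w_0,f_0,w_1,f_1$, and one output bit. It consists of a rule unit and two channel units, each controlled by its own block of input bits.

**The rule unit.** Each rule is selected by its own word of Hamming weight one. All other words select no rule. A rule *holds* at a point if it is selected there and every wire in its body arrives. The unit emits the wire delivered by the rule that holds, if there is one, and emits nothing else.

**The channel units.** Unit $\kappa\in\{0,1\}$ drives $w=w_\kappa$, $f=f_\kappa$ and the $\kappa$-locks. At each point it executes one of the following commands. Wires that are not listed are set to $0$.

| Command | Effect |
|---|---|
| idle | $z_w=y_w\vee y_f$ |
| mark | $z_w=1$ |
| read | $z_w=1$ |
| probe | $z_w=1$ and $z_f=\neg y_w$ |
| $\mathrm{lock}_c$, for a $\kappa$-lock $c$ | $z_w=1$ and $z_c=y_f\wedge\neg y_w$ |

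The zero word encodes idle. Read, probe and each $\mathrm{lock}_c$ have their own word of weight two, and all other words encode mark. Thus, of two words that differ in one bit, at least one encodes mark.

A *$\kappa$-line* is a set $p+\mathbb Zw_\kappa$. It is *open at $p$* if $w_\kappa$ does not arrive at $p$, and *closed* otherwise. In $B_S$, a line is closed at all points after a non-idle command of unit $\kappa$, and at all points after an arrival of $f_\kappa$.

**The output.** Suppose that a root of phase $\kappa$ holds at $p$. We say that $p$ has phase $\kappa$, and that

- $p$ is *listening* if unit $1-\kappa$ executes read at $p$;
- $p$ is *ready* if unit $\kappa$ executes probe at $p$, the wire $f_\kappa$ arrives, and the $\kappa$-line is open at $p$.

The output at $p$ is $1$ iff $p$ is listening, with phase $\kappa$ say, and the $(1-\kappa)$-line is open at $p$.

**Lemma 7.** *Every run of $B_S$ has the following properties.*

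1. *A $\kappa$-lock cannot arrive at two points of one $\kappa$-line, nor at both $p$ and $p+f_\kappa$.*
2. *If tiles or stubs hold at two points of one $\kappa$-line, then they are $\kappa$-partners.*
3. *If tiles $\sigma,\sigma'$ of column parities $r,1-r$ hold at $p$ and $p-h_r$, then $\sigma'$ follows $\sigma$ horizontally. The same holds for row parities, $v_r$ and vertical following.*

One root can be made to hold without any picture, by using stubs to meet its requests. By part 2, two roots on the same line cannot do this.

**Links.** In a run of $B_S$, let $p$ be ready with phase $\kappa$. Let $q$ be the first point after $p$ on its $\kappa$-line at which unit $\kappa$ is not idle. If $q$ exists and is listening with phase $1-\kappa$, we call $p\to q$ a *link*. Every point has at most one outgoing link.

**Lemma 8.** *If a run of $B_S$ has links $p_0\to p_1\to\dots\to p_N$ with $N\ge1$, then $\mathrm{wd}(S)\ge N+1$.*

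Each link forces a picture to be laid out below its two ends. The counter bits advance by one column per link, which bounds $N$.

**Lemma 9.** *Consider the runs of $B_S$ on two schedules that differ in one bit. Their outputs differ at no more than one point. Moreover, there is a set $Z$ of at most three points, including the point of the flipped bit, outside which the two runs have the same outputs, the same ready points and the same listening points.*

### 5.3 Relaying faults

The circuit $C_S$ has the same equations as $B_S$, with one exception:

> At a ready point of phase $\kappa$ where the output is $1$, the circuit sets $z_{w_\kappa}=0$.

Such a point leaves its line open, so the next listener on the line can output $1$ as well. Both circuits are quiescent and can be computed from $S$.

The open line must not help any lock to succeed, since a fault could then spread through checks that have been fooled. This is the purpose of the wire $f_\kappa$. A lock needs two adjacent open lines, and a ready point has both neighboring lines closed from then on.

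**Lemma 10.** *Fix a schedule. The output of $C_S$ is $1$ exactly at the points that can be reached, by zero or more links of the run of $B_S$, from a point where $B_S$ outputs $1$.*

**Lemma 11.** *If $S$ has a picture of width $m+1$, then $\mathrm{sens}(C_S)\ge m+1$.*

**Theorem 12.** *For every tiling system $S$,*
$$\mathrm{wd}(S)\ \le\ \mathrm{sens}(C_S)\ \le\ \max\{1,\ 8\,\mathrm{wd}(S)\}.$$

*Proof.* The lower bound is Lemma 11. If $\mathrm{wd}(S)=0$, there are no links by Lemma 8. Then $C_S$ and $B_S$ have the same outputs by Lemma 10, and $\mathrm{sens}(C_S)\le1$ by Lemma 9.

Now let $1\le\mathrm{wd}(S)<\infty$. Take schedules $\alpha,\alpha'$ that differ in one bit at a point $p^*$, and let $Z$ be given by Lemma 9. Suppose that a link of $\alpha$ has both ends outside $Z$ and is not a link of $\alpha'$. Then the flipped bit belongs to a channel unit $\kappa$, and the link passes over $p^*$ on a $\kappa$-line. There is at most one such link, because a $\kappa$-line contains at most one ready point of phase $\kappa$. Let $Z^+$ consist of $Z$ and the target of this link, if it exists. Then $|Z^+|\le4$.

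Suppose that $C_S$ outputs $1$ at $q$ under $\alpha$ but not under $\alpha'$. By Lemma 10, links of $\alpha$ lead to $q$ from a point where $B_S$ outputs $1$. This path meets $Z^+$, since otherwise it would serve for $\alpha'$ too. By Lemma 8, at most $\mathrm{wd}(S)$ points are reachable from any one point. So there are at most $4\,\mathrm{wd}(S)$ such points $q$. Exchanging $\alpha$ and $\alpha'$ gives the bound. ∎

### 5.4 Complexity of robustness

**Theorem 13.** *Consider quiescent ASCs, the distance of Section 3, and any one of (D1)–(D4).*

1. *For every fixed $0<K<1$, $K$-robustness is coNP-complete.*
2. *For every fixed $K\ge1$, $K$-robustness is $\Pi^0_1$-complete.*
3. *No algorithm accepts all $1$-robust circuits and rejects all circuits that are robust for no $K$.*
4. *Robustness for some $K$ is $\Sigma^0_2$-complete.*

*The lower bounds hold for circuits with one output bit.*

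*Proof.* By Proposition 5, $K$-robustness means $\mathrm{sens}(C)\le K$.

Sensitivity is an integer or $\infty$. So for $K<1$ the condition says that the Lipschitz constant under independent delays is $0$. By quiescence, this means that the output is always $0$. Part 1 now follows from Proposition 6.

The inequality $\mathrm{sens}(C)>K$ is witnessed by two schedules and finitely many points, and a witness can be checked by computing the runs at those points. This gives the upper bounds in parts 2 and 4.

Take $S$ from Fact 2(i). By Theorem 12, $\mathrm{sens}(C_S)\le1$ if the machine does not halt, and $\mathrm{sens}(C_S)=\infty$ if it does. This proves part 3 and the hardness in part 2. Finally, $\mathrm{sens}(C_S)$ is finite iff $\mathrm{wd}(S)$ is finite, so Fact 2(ii) gives the hardness in part 4. ∎

**Remark 14.** No computable function of $C$ bounds $\mathrm{sens}(C)$ whenever the latter is finite, since otherwise the problem in part 4 would be in $\Pi^0_1$. Also, $1$-robustness under any single integer delay vector is decidable [8]. Hence no computable function of $C$ bounds the integer delays that must be tried to refute $1$-robustness in (D4).

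**Remark 15.** Any two finite-valued metrics on a finite alphabet are within a constant factor of each other. So part 4 holds for all such mismatch penalties, including the one that charges $1$ for every mismatch.

## References

1. J. A. Brzozowski, C.-J. H. Seger. *Asynchronous Circuits.* Springer, 1995.
2. L. Doyen, T. A. Henzinger, A. Legay, D. Nickovic. Robustness of sequential circuits. ACSD 2010.
3. E. B. Eichelberger. Hazard detection in combinational and sequential switching circuits. *IBM J. Res. Dev.* 9, 1965.
4. M. Függer, T. Nowak, U. Schmid. Unfaithful glitch propagation in existing binary circuit models. arXiv:1311.1423.
5. M. Ghil, A. Mullhaupt. Boolean delay equations. II. Periodic and aperiodic solutions. *J. Stat. Phys.* 41, 1985.
6. J. K. Hale, S. M. Verduyn Lunel. *Introduction to Functional Differential Equations*, Chapter 9. Springer, 1993.
7. T. A. Henzinger, J. Otop, R. Samanta. Lipschitz robustness of finite-state transducers. FSTTCS 2014. arXiv:1404.6452.
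8. T. A. Henzinger, J. Otop, R. Samanta. Lipschitz robustness of timed I/O systems. VMCAI 2016, LNCS 9583, 250–267. arXiv:1506.01233.
9. M. Latteux, D. Simplot. Context-sensitive string languages and recognizable picture languages. *Inf. Comput.* 138, 1997.
10. J. S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. HSCC 2000.
11. R. I. Soare. *Recursively Enumerable Sets and Degrees.* Springer, 1987.

## A Proofs from Section 4

### Proof of Proposition 5

Write $o_u$ for the output on an input $u$, and $o_\alpha$ for the output on a schedule $\alpha$. Let $\theta\in\mathbb R$ and $\theta+q\cdot d<T$. Then
$$\alpha(p)=u(\theta+p\cdot d)\ \text{ for all }p\le q\quad\Longrightarrow\quad o_\alpha(q)=o_u(\theta+q\cdot d).\tag{$*$}$$
Indeed, on the points $p\le q$, the map $p\mapsto z(\theta+p\cdot d)$ satisfies the equations of the run and vanishes at low levels.

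**Lower bound for independent $d$.** Take schedules $\alpha,\alpha'$ that differ in one bit, and a finite set $E$ of points. Let $E'$ be the union of $E$ and the two supports. Choose $\theta$ such that $\theta+p\cdot d>0$ on $E'$. Let $Q$ consist of $E'$ and all points $p$ that lie below a point of $E$ and satisfy $\theta+p\cdot d\ge-1$. The set $Q$ is finite, and $p\mapsto p\cdot d$ is injective. So for some $0<\eta<1$ the intervals
$$J_p=[\theta+p\cdot d,\ \theta+p\cdot d+\eta),\qquad p\in Q,$$
are disjoint.

Take $T$ large. Let $u$ equal $\alpha(p)$ on $J_p$ and $0$ elsewhere, and define $u'$ from $\alpha'$ in the same way. For $q\in E$, the hypothesis of $(*)$ holds at every offset in $[\theta,\theta+\eta)$: a point $p\le q$ outside $Q$ corresponds to a negative time and has letter $0$. Thus $\|u-u'\|=\eta$, while
$$\|o_u-o_{u'}\|\ge\eta\sum_{q\in E}|o_\alpha(q)-o_{\alpha'}(q)|.$$
Hence $\mathrm{Lip}(C,d)\ge\mathrm{sens}(C)$.

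**Upper bound for independent $d$.** Fix $T$. The set $Q=\{q\in\mathbb N^\Delta:q\cdot d<T\}$ is finite. Choose $\eta>0$ smaller than every gap between the numbers $q\cdot d$ with $q\in Q$.

One input can be turned into another by steps that each flip one bit on an interval shorter than $\eta$, in such a way that the input distances add up. By the triangle inequality, it suffices to treat one step. So let $u,u'$ differ in one bit, exactly on such an interval $J$.

The outputs can differ only at times $\theta+q\cdot d$ with $\theta\in J$ and $q\in Q_\theta=\{q\in Q:\theta+q\cdot d<T\}$. Therefore
$$\|o_u-o_{u'}\|\le\int_J\sum_{q\in Q_\theta}|o_u(\theta+q\cdot d)-o_{u'}(\theta+q\cdot d)|\,d\theta .$$
Fix $\theta\in J$. Put $\alpha(p)=u(\theta+p\cdot d)$ if $p\le q$ for some $q\in Q_\theta$, and $\alpha(p)=0$ otherwise. Define $\alpha'$ from $u'$ in the same way.

Suppose that $p\le q\in Q_\theta$ and $\theta+p\cdot d\in J$. Then $q-p\in Q$ and $|q\cdot d-(q-p)\cdot d|<\eta$, so $p=0$. Thus $\alpha$ and $\alpha'$ differ in one bit. By $(*)$ the integrand is at most $\mathrm{sens}(C)$, as required.

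**Arbitrary $d$.** Fix an input $u$ on $[0,T)$. For $d'$ near $d$, $(*)$ expresses the output at time $t$ under $d'$ as one fixed function of the letters $u(t-q\cdot d')$, where $q$ ranges over a fixed finite set. For all but finitely many $t$, these letters do not change when $d'$ is close enough to $d$. By dominated convergence, the distance between the outputs on two fixed inputs is continuous in $d$.

So $\mathrm{Lip}(C,\cdot)$ is a supremum of continuous functions and is lower semicontinuous. Independent vectors are dense, which gives $\mathrm{Lip}(C,d)\le\mathrm{sens}(C)$ for all $d$.

**The four problems.** If $\mathrm{sens}(C)\le K$, then $C$ is $K$-robust under every vector. Otherwise it fails to be $K$-robust under every independent vector, which refutes (D1)–(D3). By lower semicontinuity it also fails under some rational vector. Rescaling time makes this vector integral without changing the Lipschitz constant, which refutes (D4). ∎

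### Proof of Proposition 6

By induction on levels, only wires in $\Pi$ are ever emitted.

For the converse, list $\Pi=\{a_1,\dots,a_k\}$ so that each $a_i$ is emitted by $F(x_i,y_i)$, for some letter $x_i$ and some $y_i$ supported in $\Pi_{i-1}=\{a_1,\dots,a_{i-1}\}$. Let $O_i$ be the set of points $p\le0$ whose coordinates outside $\Pi_i$ vanish. We prove the following by induction on $i$:

> Every $y$ supported in $\Pi_i$ arrives at the origin under some schedule supported in $O_i\setminus\{0\}$.

For $i=0$, use the zero schedule. In the inductive step we may assume that $y$ contains $a_i$.

By the induction hypothesis for $y_i$, with $x_i$ placed at the origin, some schedule supported in $O_{i-1}$ emits $a_i$ at the origin. Choose a minimal point $p\le0$ at which it emits $a_i$. By quiescence, $p$ lies above a point of the support, so $p\in O_{i-1}$. Erase all letters except those at points $\le p$, and translate the schedule by $-p-a_i$. The resulting schedule $\gamma$ is supported in $O_{i-1}-a_i$. Among the points $\le-a_i$, it emits $a_i$ at $-a_i$ and nowhere else.

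Let $\beta$ be the schedule that the induction hypothesis provides for $y$ with $a_i$ removed. Combine $\beta$ and $\gamma$, whose supports are disjoint, and consider the points $\le0$. Those with negative $a_i$-coordinate behave as under $\gamma$. So among those with $a_i$-coordinate $0$, only the origin receives $a_i$, and the others behave as under $\beta$. Hence $y$ arrives at the origin. This completes the induction.

By Proposition 5 and quiescence, a nonzero output is possible under independent delays iff it is possible in some run. This holds iff $G(x,y)\ne0$ for some $x$ and some $y$ supported in $\Pi$. The pairs $(x_i,y_i)$ and $(x,y)$ form a certificate of polynomial size, so the problem is in NP. For hardness, map a formula $\varphi$ to the circuit without wires whose output is $x_0\wedge\varphi(x_1,\dots,x_n)$. ∎

## B Proofs from Section 5

Let $X_i=h_0+h_1+h_0+\cdots$ with $i$ terms, and $Y_j=v_0+v_1+v_0+\cdots$ with $j$ terms.

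### Proof of Lemma 7

(1) If the $\kappa$-lock $c$ arrives at $p$, then unit $\kappa$ executes $\mathrm{lock}_c$ at $p-c$, the line is open there, and $f_\kappa$ arrives there. This command closes the line, so $c$ is not emitted at any later point of it. The command also does not emit $f_\kappa$, so $c$ is not emitted at $p-c+f_\kappa$.

(2) Otherwise the two bodies share a $\kappa$-lock, contrary to (1).

(3) Otherwise both bodies contain a test wire $e$ with $a(e)=h_r$. Then $\mathrm{test}_e$ holds at both $p-e$ and $p-e-h_r$. The first of these requires $h_r$ to be emitted at $p-e-h_r$. But there the rule unit emits only $e$. The vertical case is identical. ∎

### Proof of Lemma 8

Consider one link $p\to p'$ on a $\kappa$-line. Call a point $q$ *paired* if $\kappa$-partners hold at $q$ and $q+(p'-p)$. By Lemma 7(2), $p$ is paired.

Suppose that $q$ is paired and its tile requests a wire $a$. Its partner has the same types, so it requests $a$ too. Hence tiles or stubs that deliver $a$ hold at $q-a$ and at $q-a+(p'-p)$. By Lemma 7(2) they are partners. So $q-a$ is paired, and its tile delivers $a$.

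Every sequence of requests is finite, because the run vanishes at low levels. Following the requests for $v_0,v_1$ from $p$ gives paired points $p-Y_j$ for $0\le j\le n$. The tile at $p-Y_j$ is in the first column and has row parity $j\bmod2$. It is in the first row iff $j=0$, and in the last row iff $j=n$.

Following the requests for $h_0,h_1$ from these points gives paired points $p-X_i-Y_j$ for $0\le i\le m_j$. The tile $\sigma_{ij}$ at such a point has column parity $i\bmod2$. It is in the first column iff $i=0$, and in the last column iff $i=m_j$.

By Lemma 7(3), $\sigma_{i+1,j}$ follows $\sigma_{ij}$ horizontally. So the row type is constant along each row. Lemma 7(3) now applies vertically, and shows that $\sigma_{i,j+1}$ follows $\sigma_{ij}$ whenever both exist. Their column types agree, so all $m_j$ have a common value $m$. The symbols therefore form a picture of width $m+1$, and all the tiles have the phase $\kappa$ of the root. By symmetry, the partners form an array of the same dimensions below $p'$.

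The array below a root is determined by the run. So the points $p_0,\dots,p_N$ have arrays $\sigma^0,\dots,\sigma^N$ with the same $m$. For $r<N$, the partner relation and horizontal following give
$$b^-(\sigma^{r+1}_{i0})=b^+(\sigma^r_{i0})=\begin{cases}1&\text{if }i=0,\\ b^-(\sigma^r_{i-1,0})&\text{if }0<i\le m.\end{cases}$$
By induction, $b^-(\sigma^r_{i0})=1$ whenever $i<r$ and $i\le m$. But $b^-(\sigma^N_{m0})=0$, since this tile is in the last column. Hence $m\ge N$. ∎

### Proof of Lemma 9

Call the emitted wires and the output bit the *results* at a point. The circuit $B_S$ has two properties.

First, flipping one input bit changes at most one result. In a channel unit, one of the two commands is mark, and each other command differs from mark in at most one result. In the rule unit, one of the two words selects no rule.

Second, for a fixed letter, each arriving wire affects at most one result. The wires $w_\kappa$ and $f_\kappa$ can affect only $w_\kappa$ under idle, only $f_\kappa$ under probe, only $c$ under $\mathrm{lock}_c$, only the output under read, and nothing under mark. Any other wire can affect only the wire delivered by the selected rule, or only the output if that rule is a root.

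By induction on levels, the wires on which the runs differ form a single finite or infinite path, which we call the *trail*. It starts at the point $p^*$ of the flipped bit. The outputs can differ only at its last point. Put $p^*$ into $Z$, and also the last point if there is one.

Consider any other point $q$ of the trail, at which being ready or listening differs between the runs. A root is selected at $q$, so the trail would end there if it arrived on a grid, test or lock wire. Thus it arrives on a channel wire, and it is readiness that differs. If the root has phase $\kappa$, unit $\kappa$ executes probe. The trail would end if it arrived on $f_\kappa$, which probe ignores. So it arrives on $w_\kappa$, and $f_\kappa$ arrives at $q$ in both runs.

We show that this happens at most once. The trail leaves $q$ on $f_\kappa$. Whenever it leaves a probe at a point $q'\ne p^*$, the line through $q'$ is closed after $q'$ in both runs. Hence $f_\kappa$ does not arrive at any point $q'+f_\kappa+\ell w_\kappa$ with $\ell\ge1$. If the trail continues along this neighboring line, any probe it meets there is not ready in either run, and the same argument applies to that probe. If instead it moves to a lock wire, it continues only on wires delivered by rules and never returns to a channel wire.

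So there is at most one such point $q$, and we add it to $Z$. ∎

### Proof of Lemma 10

Write $y^\circ,o^\circ$ for the run of $B_S$ and $y,o$ for the run of $C_S$. Readiness, listening and links refer to the former unless stated otherwise. Fix $\kappa$, put $w=w_\kappa$ and $f=f_\kappa$, and let
$$R_\kappa=\{p+\ell w:\ p\text{ is ready with phase }\kappa,\ \ell\ge1\}.$$

**The neighboring lines.** Let $p$ be ready with phase $\kappa$. Unit $\kappa$ executes probe at $p-f$, and $f$ arrives at $p+f$. So in $B_S$ the lines through $p-f$ and $p+f$ are closed after these points. It follows that
$$y^\circ_f(q)=0\quad\text{and}\quad y^\circ_w(q+f)=1\qquad\text{for all }q\in R_\kappa.\tag{1}$$

Moreover, $R_\kappa$ and $R_\kappa+f$ are disjoint. Otherwise there are ready points $p$ and $p'=p+f+kw$ of phase $\kappa$, with $k\in\mathbb Z$. If $k>0$, the line is closed at $p'$. If $k<0$, the line is closed at $p$. Both contradict readiness. If $k=0$, the two roots have the same phase, so they are not partners and share a $\kappa$-lock. This contradicts Lemma 7(1).

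**Comparing the runs.** We claim that $y$ and $y^\circ$ agree, except possibly for $w_\kappa$ at points of $R_\kappa$ and for $f_\kappa$ at points of $R_\kappa+f_\kappa$, where $\kappa\in\{0,1\}$. We use induction on levels. Assume the claim at $q$, and consider either channel $\kappa$.

- If $q\in R_\kappa$, then $y_f(q)=y^\circ_f(q)=0$, by (1) and disjointness.
- If $q\in R_\kappa+f$, then likewise $y_w(q)=y_w^\circ(q)=1$.
- Otherwise both $w$ and $f$ agree at $q$.

In each case $y_f\wedge\neg y_w$ has the same value in both runs. So the same locks are emitted at $q$. The same rule holds at $q$, and readiness and listening are the same in both circuits.

The emitted value of $f$ depends only on the command and on $y_w$, so it can differ only if $q\in R_\kappa$. The emitted value of $w$ is $1$ in both runs if $q\in R_\kappa+f$. So it can differ only if $q\in R_\kappa$ or $q$ is ready with phase $\kappa$, and in both cases $q+w\in R_\kappa$. This proves the claim.

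**Comparing the outputs.** Both outputs are $0$ at points that are not listening. Let $q$ be listening with phase $1-\kappa$. If $q\notin R_\kappa$, then $o(q)=o^\circ(q)$, and no link ends at $q$.

Otherwise $q=p+\ell w$ for a unique ready point $p$ of phase $\kappa$, and $o^\circ(q)=0$. In $C_S$, the line is open just after $p$ iff $o(p)=1$. The wire $f$ arrives at no point strictly between $p$ and $q$. So at these points an idle command preserves the state of the line, and every other command closes it. Hence $o(q)=1$ iff $o(p)=1$ and $p\to q$ is a link. The lemma follows by induction on levels. ∎

### Proof of Lemma 11

Let $P$ be a picture with indices $0\le i\le m$ and $0\le j\le n$. For $0\le r\le m$, put $p_r=w_0+w_1+w_0+\cdots$ with $r$ terms. For $r<r'$, the points $p_r$ and $p_{r'}$ lie on a common $\kappa$-line iff $r'=r+1$ and $r\equiv\kappa\pmod2$.

**The schedule.** *Layer $r$* consists of the points $p_r-X_i-Y_j$. At such a point, select the tile that has symbol $P(i,j)$, the types of position $(i,j)$, and phase $r\bmod2$. Its counter bits are given by $b^-=1$ iff $i<r$, and $b^+=1$ iff $i\le r$. These are valid tiles, and neighbors in a layer follow each other. The tiles at the same position in layers $r$ and $r+1$ are $(r\bmod2)$-partners.

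Complete the schedule as follows, leaving all other input blocks equal to $0$.

1. For each tile at a point $q$ and each test wire $e$ in its body, select $\mathrm{test}_e$ at $q-e$ and the stub of $a(e)$ at $q-e-a(e)$.
2. For each tile or stub at a point $q$ and each $\kappa$-lock $c$ in its body, let unit $\kappa$ execute $\mathrm{lock}_c$ at $q-c$ and probe at $q-c-f_\kappa$.
3. For each $r$, with $\kappa=r\bmod2$, let unit $\kappa$ execute probe at $p_r$ and at $p_r-f_\kappa$. Let unit $1-\kappa$ execute read at $p_r$.

**No two rules collide.** The test coordinates separate the tiles from the rules of step 1, and they separate rules that belong to different test wires. A test at $q-e$ can meet a stub at $q'-e-a(e)$ only if $q=q'-a(e)$. Then $q'$ and $q$ are neighbors in one layer. Their parities show that their tiles are, in this order, the pair $(\sigma,\sigma')$ that defines $e$. This is impossible, because neighbors follow each other.

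**No two commands collide.** We first check that two tiles or stubs on a common $\kappa$-line are $\kappa$-partners. For two tiles this follows from the choice of the layers. A tile and a stub never share a line.

Two stubs on a common line would belong to the same wire $e$ and the same position $(i,j)$, in consecutive layers. Of the two tiles that have $e$ in their bodies, only one has the parities of $(i,j)$. So the two layers would have the same phase, which is false.

Now $\kappa$-partners share no $\kappa$-lock. Also, the lock coordinates and the $f_\kappa$-coordinate separate the different kinds of commands. Hence the non-idle commands of unit $\kappa$ lie on distinct $\kappa$-lines. The only exceptions are the probe at $p_r$ and the read at $p_{r+1}$, for $r\equiv\kappa\pmod2$.

**The run of $B_S$.** The wire $f_\kappa$ can arrive only at lock commands of unit $\kappa$, and at the points $p_r$ and $p_r+f_\kappa$ with $r\equiv\kappa\pmod2$. The lines through the points $p_r+f_\kappa$ carry no non-idle command of unit $\kappa$. So the relevant line is open at every probe, at every lock command, and at the read at $p_0$.

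It follows that all the locks are emitted. Therefore all stubs hold, then all tests hold, and then all tiles hold, by downward induction on $i+j$. Every $p_r$ is ready and listening, and there are links $p_0\to p_1\to\dots\to p_m$. The output of $B_S$ is $1$ at $p_0$ and nowhere else. By Lemma 10, $C_S$ outputs $1$ at the $m+1$ points $p_0,\dots,p_m$.

Finally, flip one bit of the read command at $p_0$, which turns it into mark. No wire of $B_S$ changes, but $B_S$ now outputs $0$ everywhere. By Lemma 10, so does $C_S$. Hence $\mathrm{sens}(C_S)\ge m+1$. ∎
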